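# The generalized viscosity implicit rules with arbitrary parameters in $L^p$ spaces

Claude

*Autonomous unpublished manuscript*

**Abstract**

We determine the parameter sequences in $[0,1]$ for which the generalized viscosity implicit rules of Ke and Ma (Fixed Point Theory Appl. 2015:190, 2015) always converge strongly to the solution of the associated variational inequality in real $L^p$ spaces, $1<p<\infty$. The mappings are nonexpansive self-mappings of closed convex sets and have a fixed point. For $p=4,6,8,\dots$ they are also required to have a nonexpansive extension to the whole space. The criterion consists of a divergent series and a cancellation condition on exponential sums. It does not depend on $p$, and it presupposes no regularity or order of magnitude of the parameters. For the same class of mappings, we give applications to explicit control conditions, sparse viscosity steps and a nonlinear ergodic theorem along subsequences.

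**MSC:** 47H09; 47J25; 47H25; 46E30

**Keywords:** viscosity; generalized implicit rule; nonexpansive mapping; $L^p$ space; equimeasurability; exponential sum

## 1 Introduction

Throughout, $X=L^p(\Omega)$ is a real Lebesgue space over an arbitrary measure space, $1<p<\infty$, $q=p/(p-1)$, and $C\subset X$ is nonempty, closed and convex. We write $\langle\cdot,\cdot\rangle$ for the pairing of $L^p$ with $L^q$, $Jx=|x|^{p-1}\operatorname{sgn}x$ for the duality mapping, and $\mathbb T$ for the complex unit circle. A mapping $T:C\to C$ is nonexpansive if it is $1$-Lipschitz, and $F(T)$ denotes its fixed point set. A contraction is a $\theta$-Lipschitz mapping $f:C\to C$ with $\theta<1$. Viscosity methods seek the solution of the variational inequality

$$x^*\in F(T),\qquad \langle (I-f)x^*,J(y-x^*)\rangle\ge0,\quad\forall y\in F(T).\tag{1.1}$$

These methods go back to Halpern [1] for constant $f$ and to Moudafi [2] for general $f$. In 2015, Xu, Alghamdi and Shahzad [3] combined them with the implicit midpoint rule. Ke and Ma [4] then introduced the rules

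$$x_{n+1}=\beta_nf(x_n)+(1-\beta_n)T\bigl(s_nx_n+(1-s_n)x_{n+1}\bigr)\tag{1.2}$$

and

$$x_{n+1}=\alpha_nx_n+\beta_nf(x_n)+\gamma_nT\bigl(s_nx_n+(1-s_n)x_{n+1}\bigr),\tag{1.3}$$

and obtained the following result.

**Theorem 1.1** [4] *Let $X$ be a Hilbert space, $T:C\to C$ nonexpansive with $F(T)\ne\emptyset$, and $f:C\to C$ a contraction. Suppose that $\beta_n,s_n\in(0,1)$ and*

1. $\beta_n\to0$;
2. $\sum\beta_n=\infty$;
3. $\sum|\beta_{n+1}-\beta_n|<\infty$;
4. $0<\varepsilon\le s_n\le s_{n+1}<1$ *for all $n$.*

*Then every sequence generated by* (1.2) *converges strongly to the solution of* (1.1).

They proved the same for (1.3) when, in addition, $\gamma_n\to1$ and $\{\alpha_n\}$ has bounded variation. Other sufficient conditions for implicit rules were given by Yao, Shahzad and Liou [5] in Hilbert spaces, by Luo, Cai and Shehu [6] in uniformly smooth Banach spaces, and by Xiong and Lan [7] in CAT(0) spaces.

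The question of which conditions are really needed arises already for Halpern's iteration. Conditions (1)–(3) are those of Wittmann [8], and Shioji and Takahashi [9] carried them to a class of Banach spaces that includes $L^p$. Suzuki [10] showed that (1) and (2) are necessary and sufficient if $T$ is replaced by a fixed proper convex combination of $T$ and $I$. In [11] he narrowed the gap between necessary and sufficient conditions for the unmodified iteration in Hilbert spaces.

We give a necessary and sufficient condition on the parameters of (1.2) and (1.3) in $L^p$ spaces, for mappings with a fixed point that satisfy the following hypothesis.

**(E)** Either $p\notin\{4,6,8,\dots\}$, or $T$ is the restriction of a nonexpansive mapping $X\to X$.

Thus (E) holds for every $p$ if $C=X$ or if $C$ is a nonexpansive retract of $X$. When $p$ is not an even integer, all closed convex subsets of $L^p$, $\ell^p$ and the Sobolev spaces $W^{k,p}$ are covered. We do not know whether the extension can be dispensed with for $p=4,6,8,\dots$.

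Exponential sums govern weighted ergodic theorems for linear contractions of Hilbert spaces (see [12, 13]). That theory rests on the spectral theorem, which has no direct counterpart for a nonlinear mapping of $L^p$. Our main tool is Lemma 3.1. It says that, under (E) and for $p\neq2$, the change under $T^j$ of *any* even $p$-homogeneous integral functional of two points is bounded, up to a prescribed error, by the decrease of another such functional. This allows a spectral argument for the nonlinear images $|x|^{p/2+it}\in L^2$ of the orbits, although $T$ need not be nonexpansive in these coordinates.

Section 2 collects known facts and two elementary lemmas. Section 3 contains the convergence theorem and its converse. Section 4 treats explicit control conditions, sparse viscosity steps and ergodic averages along subsequences.

## 2 Preliminaries

Put $\psi(x)=\|x\|^p/p$. This function is convex, and its derivative $J$ is uniformly continuous on bounded sets.

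**Lemma 2.1** (Reich [14]) *Let $T:C\to C$ be nonexpansive with $F(T)\neq\emptyset$, and let $u\in C$. As $t\downarrow0$, the solution of $w_t=tu+(1-t)Tw_t$ converges strongly to a point $Qu\in F(T)$. The mapping $Q$ is nonexpansive, and $Qu$ is the only $z\in F(T)$ with $\langle u-z,J(y-z)\rangle\le0$ for all $y\in F(T)$.*

In particular, (1.1) has exactly one solution, the fixed point $x^*$ of the contraction $Qf$.

**Lemma 2.2** (Xu [15]) *For each $R>0$ there is a continuous, strictly increasing function $g$ with $g(0)=0$ such that*

$$\psi(tx+(1-t)y)\le t\psi(x)+(1-t)\psi(y)-t(1-t)g(\|x-y\|)$$

*whenever $\|x\|,\|y\|\le R$ and $t\in[0,1]$.*

We use two consequences. First, since $\psi(tx)\le t\psi(x)$ for $t\in[0,1]$,

$$\psi(\alpha x+\gamma y)\le\alpha\psi(x)+\gamma\psi(y)-\alpha\gamma g(\|x-y\|)\qquad(\alpha,\gamma\ge0,\ \alpha+\gamma\le1).\tag{2.1}$$

Second, let $t\in(0,1)$, and let bounded sequences satisfy $\|y_n-v_n\|\le t\|v_n-w_n\|+o(1)$ and $\|y_n-w_n\|\le(1-t)\|v_n-w_n\|+o(1)$. Applying the lemma to $(y_n-v_n)/t$ and $(w_n-y_n)/(1-t)$ gives

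$$y_n-(1-t)v_n-tw_n\to0.\tag{2.2}$$

**Lemma 2.3** *Let real sequences satisfy $\xi_{n+1}\le(1-c_n)\xi_n+\sigma_n$, where $c_n\in[0,1]$, $\sum c_n=\infty$ and*

$$\limsup_{m\to\infty}\ \sup_{n\ge m}\sum_{k=m}^n\sigma_k\le0.$$

*Then $\limsup\xi_n\le0$.*

*Proof* For $n\ge m$ we have

$$\xi_{n+1}\le\xi_m\prod_{k=m}^n(1-c_k)+\sum_{k=m}^n\sigma_k\prod_{j=k+1}^n(1-c_j).$$

The coefficient of $\sigma_k$ is nonnegative, nondecreasing in $k$, and equal to $1$ at $k=n$. Hence the last sum is a convex combination of the sums $\sum_{k=i}^n\sigma_k$, $m\le i\le n$. Let $n\to\infty$ and then $m\to\infty$. □

**Definition 2.1** Let $\mathcal K$ be the space of continuous functions $\kappa:\mathbb R^2\to\mathbb C$ with $\kappa(ra,rb)=|r|^p\kappa(a,b)$ for all real $r$, normed by the maximum modulus on the unit circle. For $x,y\in X$, put

$$\kappa[x,y]=\int_\Omega\kappa\bigl(x(\omega),y(\omega)\bigr)\,d\omega .$$

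The space $\mathcal K$ is separable, and $|\kappa[x,y]|\le\|\kappa\|(\|x\|+\|y\|)^p$. Part (2) of the next lemma is the classical fact behind the equimeasurability theorem of Plotkin [16] and Rudin [17].

**Lemma 2.4** *Each of the following families spans a dense subspace of $\mathcal K$:*

1. *$|a|^p$, $|b|^p$ and the functions $\phi(a)\overline{\phi(b)}$, where $\phi(a)=|a|^{p/2}\chi(a)$, $\phi(0)=0$, and $\chi$ is a continuous unitary character of the multiplicative group $\mathbb R\setminus\{0\}$;*
2. *$|sa+tb|^p$ with $s,t\in\mathbb R$, provided that $p$ is not an even integer;*
3. *$|sJa+tJb|^q$ with $s,t\in\mathbb R$, provided that $p>2$.*

*Proof* Identify $\mathcal K$ with $C(\mathbb R/\pi\mathbb Z)$ through $(a,b)=(\cos\vartheta,\sin\vartheta)$. Let $\nu$ be a complex measure annihilating the family in question.

In case (1), the image of $|\cos\vartheta\sin\vartheta|^{p/2}\nu$ under $\cot$ is a measure on $\mathbb R\setminus\{0\}$ with zero Fourier transform. Thus $\nu$ is carried by $\{0,\pi/2\}$, and testing with $|a|^p$ and $|b|^p$ gives $\nu=0$.

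In case (2), $\nu*|\cos|^p=0$. The Fourier coefficients

$$\frac1\pi\int_{-\pi/2}^{\pi/2}\cos^p\vartheta\,e^{2ik\vartheta}\,d\vartheta=\frac{\Gamma(p+1)}{2^p\,\Gamma(1+p/2+k)\,\Gamma(1+p/2-k)},\qquad k\in\mathbb Z,$$

are all nonzero, so $\nu=0$.

For (3), apply (2) with the exponent $q\in(1,2)$. The substitution $(a,b)\mapsto(Ja,Jb)$ maps the space belonging to $q$ isomorphically onto $\mathcal K$. □

## 3 Main results

In the first two lemmas, $p\ne2$, the mapping $T:C\to C$ is nonexpansive and satisfies (E), and $0\in F(T)$. We fix $R>0$ and put $B=\{x\in C:\|x\|\le R\}$, which is convex and $T$-invariant.

**Lemma 3.1** *For every $\kappa\in\mathcal K$ and $\varepsilon>0$ there is a real-valued $\lambda\in\mathcal K$ such that*

$$\bigl|\kappa[x,y]-\kappa[T^jx,T^jy]\bigr|\le\varepsilon+\lambda[x,y]-\lambda[T^jx,T^jy]\tag{3.1}$$

*for all $x,y\in B$ and $j\ge0$.*

*Proof* For a triple $(S,x,y)$, with $S$ a power of $T$ and $x,y\in B$, write $\Delta_\kappa=\kappa[x,y]-\kappa[Sx,Sy]$. The functions $\kappa$ for which the assertion holds for every $\varepsilon$ form a closed linear subspace $\mathcal G$ of $\mathcal K$. It contains $|a|^p$ and $|b|^p$. Call a sequence of triples *null* if $\Delta_\kappa\to0$ along it for every $\kappa\in\mathcal G$. We suppress the index of such a sequence, and prove $\mathcal G=\mathcal K$ in three steps.

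Step 1. If $\kappa$ is real and $\liminf\Delta_\kappa\ge0$ along every null sequence, then $\kappa\in\mathcal G$.

Let $\{\kappa_i\}$ be dense in $\mathcal G$ and let $\varepsilon>0$. There is an $N$ such that all triples satisfy

$$\Delta_\kappa\ge-\varepsilon-N\sum_{i\le N}|\Delta_{\kappa_i}|.$$

Otherwise, choose a violating triple for each $N$. Since $\Delta_\kappa$ is bounded, these triples form a null sequence, along which $\Delta_\kappa<-\varepsilon$, a contradiction. Consequently,

$$|\Delta_\kappa|\le\Delta_\kappa+2\varepsilon+2N\sum_{i\le N}|\Delta_{\kappa_i}|.$$

Apply (3.1) to $\kappa_1,\dots,\kappa_N$ with error $\varepsilon/N^2$. This gives (3.1) for $\kappa$ with error $4\varepsilon$.

Step 2. We show that $|sa+tb|^p\in\mathcal G$ for all real $s,t$.

We use the principle, familiar from Bruck [18], that a nonexpansive mapping is almost affine where it is almost isometric. Let $\Sigma$ be the triangle of linear forms $\ell(a,b)=sa+tb$ with $s,t\ge0$ and $s+t\le1$. Let $\Sigma_0$ consist of those $\ell\in\Sigma$ for which

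$$S\ell(x,y)-\ell(Sx,Sy)\to0\quad\text{along every null sequence}.\tag{3.2}$$

The three vertices of $\Sigma$ belong to $\Sigma_0$. If $\ell,\ell'\in\Sigma_0$, then along every null sequence

$$\|(\ell-\ell')(Sx,Sy)\|\le\|(\ell-\ell')(x,y)\|+o(1).$$

By Step 1, $|\ell-\ell'|^p\in\mathcal G$. Hence the two norms in fact differ by $o(1)$. We may therefore apply (2.2) with endpoints $\ell(Sx,Sy)$ and $\ell'(Sx,Sy)$ and intermediate point $S\bigl((1-t)\ell(x,y)+t\ell'(x,y)\bigr)$. It shows that $\Sigma_0$ is convex, so $\Sigma_0=\Sigma$. Every linear form is a multiple of a difference of two elements of $\Sigma$, which proves the claim.

If $p$ is not an even integer, Lemma 2.4(2) now finishes the proof.

Step 3. For $p\in\{4,6,\dots\}$, we show that $|sJa+tJb|^q\in\mathcal G$.

Extend $T$ to $X$ by (E). Fix a null sequence, real numbers $s,t$, and $r\in(0,1)$. For each triple choose $w\in X$ with $\|w\|\le1$ and $\langle w,sJx+tJy\rangle=\|sJx+tJy\|_q$. Put

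$$v=\frac{x+y}3,\qquad w'=\frac3r\Bigl(S\bigl(v+\tfrac r3w\bigr)-Sv\Bigr),$$

so that $\|w'\|\le1$. By (3.2), $S(v\mp x/3)=Sv\mp Sx/3+o(1)$. Comparing the images of $v+rw/3$ and $v\mp x/3$, we get

$$\|Sx\pm rw'\|\le\|x\pm rw\|+o(1).$$

Also $\psi(Sx)-\psi(x)\to0$. Expanding $\psi$ to first order and using both signs yields

$$|\langle w',JSx\rangle-\langle w,Jx\rangle|\le2\varpi(r)+o(1),$$

where $\varpi$ is the modulus of continuity of $J$ on the ball of radius $R+1$. The same estimate holds for $y$, with the same $w$ and $w'$. Hence

$$\|sJx+tJy\|_q\le\|sJSx+tJSy\|_q+2(|s|+|t|)\varpi(r)+o(1).$$

As $r$ is arbitrary, Step 1 applies to $-|sJa+tJb|^q$. Lemma 2.4(3) gives $\mathcal G=\mathcal K$. □

The next lemma gives asymptotic invariance of weighted averages along orbits. The weights may be very sparse, and they need not be close to their translates in $\ell^1$.

**Lemma 3.2** *Let $\mu_n$ be finitely supported probability measures on $\{0,1,2,\dots\}$ such that*

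$$M_n(\zeta):=\max_I\Bigl|\sum_{k\in I}\mu_n(k)\zeta^k\Bigr|\to0,\quad\forall\zeta\in\mathbb T\setminus\{1\},\tag{3.3}$$

*where $I$ runs over intervals of integers. Then, for every sequence $\{v_n\}\subset B$, every $y\in X$ and every $\kappa\in\mathcal K$,*

$$\sum_k\mu_n(k)\bigl(\kappa[T^{k+1}v_n,y]-\kappa[T^kv_n,y]\bigr)\to0.$$

*Proof* It suffices to prove convergence along an arbitrary free ultrafilter $\mathcal U$. Put $v_{n,k}=T^{\max(k,0)}v_n$ for $k\in\mathbb Z$. For a bounded array $c_{n,k}$, write

$$\mathbb E\,c_{n,k}=\lim_{n\to\mathcal U}\sum_k\mu_n(k)c_{n,k},$$

where the limit is weak if the array takes values in a Hilbert space. For $h\in\mathbb Z$, define

$$\Lambda_\kappa(h,y)=\mathbb E\,\kappa[v_{n,k+h},y],\qquad\bar\Lambda_\kappa(y)=\lim_{L\to\mathcal U}\frac1L\sum_{h=0}^{L-1}\Lambda_\kappa(h,y).$$

We must prove that $\Lambda_\kappa(1,y)=\Lambda_\kappa(0,y)$. Note that $\max_k\mu_n(k)\le M_n(-1)\to0$.

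Step 1. The number $\mathbb E\,\kappa[v_{n,k+h},v_{n,k+h'}]$ depends on $h,h'$ only through $h-h'$.

Fix $\varepsilon>0$ and take $\lambda$ from Lemma 3.1. For fixed $n$, put $c_k=\kappa[v_{n,k+h},v_{n,k+h'}]$ and $l_k=\lambda[v_{n,k+h},v_{n,k+h'}]$. Then

$$|c_k-c_{k'}|\le\varepsilon+l_k-l_{k'}\qquad(k'\ge k\ge|h|+|h'|).$$

Suppose that $|c_k-c_{k+1}|>3\varepsilon$ at indices $k_1<\dots<k_r$ in this range. Then $l_{k_i}-l_{k_i+1}>2\varepsilon$ and $l_{k_i+1}-l_{k_{i+1}}\ge-\varepsilon$, so $l_{k_1}-l_{k_r}\ge(r-1)\varepsilon$. Thus $r$ is bounded independently of $n$, and the $\mu_n$-mass of these indices tends to zero. It follows that $\mathbb E|c_k-c_{k+1}|\le3\varepsilon$ for every $\varepsilon$, which proves the claim.

Step 2. As $m\to\infty$,

$$\sum_{k\in I}\mu_m(k)\bigl(\Lambda_\kappa(N-k,y)-\bar\Lambda_\kappa(y)\bigr)\to0\tag{3.4}$$

uniformly in the interval $I$, in $N\in\mathbb Z$ and in $y\in B$.

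The functions $\kappa$ with this property form a closed subspace, so we only check the family in Lemma 2.4(1). For $|a|^p$ and $|b|^p$, the function $\Lambda_\kappa$ does not depend on $h$, by Step 1 in the first case and trivially in the second.

Let $\kappa(a,b)=\phi(a)\overline{\phi(b)}$. In the complex space $L^2(\Omega)$, with inner product $(\cdot,\cdot)$, put $\Phi_h=\mathbb E\,\phi(v_{n,k+h})$. Then $\Lambda_\kappa(h,y)=(\Phi_h,\phi(y))$. By Step 1 and Herglotz's theorem, there is a finite positive measure $\nu$ on $\mathbb T$ with

$$\mathbb E\bigl(\phi(v_{n,k+h}),\phi(v_{n,k+h'})\bigr)=\int_{\mathbb T}\zeta^{h-h'}d\nu .$$

For finitely many scalars $c_h$, convexity and weak lower semicontinuity give

$$\Bigl\|\sum_hc_h\Phi_h\Bigr\|_2^2\le\mathbb E\Bigl\|\sum_hc_h\phi(v_{n,k+h})\Bigr\|_2^2=\int_{\mathbb T}\Bigl|\sum_hc_h\zeta^h\Bigr|^2d\nu .$$

So there is a linear operator $V:L^2(\nu)\to L^2(\Omega)$ of norm at most $1$ with $V\zeta^h=\Phi_h$. The Cesàro means of $\Phi_h$ converge to $\bar\Phi=V\mathbf 1_{\{1\}}$, whence $\bar\Lambda_\kappa(y)=(\bar\Phi,\phi(y))$. Moreover,

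$$\Bigl\|\sum_{k\in I}\mu_m(k)(\Phi_{N-k}-\bar\Phi)\Bigr\|_2^2\le\int_{\mathbb T\setminus\{1\}}M_m(\zeta)^2\,d\nu\to0$$

by dominated convergence. This proves (3.4).

Step 3. For $i\in\{0,1\}$ and $\kappa\in\mathcal K$,

$$\lim_{m\to\infty}\sum_k\mu_m(k)\bigl(\Lambda_\kappa(1,v_{m,k+i})-\Lambda_\kappa(0,v_{m,k+i})\bigr)=0.\tag{3.5}$$

Take $\varepsilon$ and $\lambda$ as in Lemma 3.1. For fixed $h\in\mathbb Z$, the indices $k<|h|$ do not contribute to $\mathbb E$. Averaging (3.1) therefore gives, for all $h\in\mathbb Z$, $j\ge0$ and $y\in B$,

$$|\Lambda_\kappa(h,y)-\Lambda_\kappa(h+j,T^jy)|\le\varepsilon+\Lambda_\lambda(h,y)-\Lambda_\lambda(h+j,T^jy).\tag{3.6}$$

Fix an integer $r\ge1$. For each $m$, choose $0=N_0\le N_1\le\dots\le N_r$ so that the intervals $I_l=[N_{l-1},N_l)$ cover the support of $\mu_m$ and $\mu_m(I_l)\to1/r$. Write $y_k=v_{m,k+i}$. For $k\in I_l$ and $h\in\{0,1\}$, two applications of (3.6) give

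$$\begin{aligned}
&|\Lambda_\kappa(h,y_k)-\Lambda_\kappa(h+N_l-k,y_{N_l})|\\
&\quad\le\varepsilon+\Lambda_\lambda(h,y_k)-\Lambda_\lambda(h+N_l-k,y_{N_l})\\
&\quad\le2\varepsilon+\Lambda_\lambda(h+N_{l-1}-k,y_{N_{l-1}})-\Lambda_\lambda(h+N_l-k,y_{N_l}).
\end{aligned}$$

Multiply by $\mu_m(k)$, sum over $k\in I_l$ and over $l$, and use (3.4) for both $\kappa$ and $\lambda$. The right-hand side telescopes, and we obtain

$$\Bigl|\sum_k\mu_m(k)\Lambda_\kappa(h,y_k)-\frac1r\sum_{l=1}^r\bar\Lambda_\kappa(y_{N_l})\Bigr|\le2\varepsilon+\frac{\bar\Lambda_\lambda(y_{N_0})-\bar\Lambda_\lambda(y_{N_r})}r+o(1).$$

The second sum on the left does not depend on $h$, and $\bar\Lambda_\lambda$ is bounded on $B$. Letting $m\to\infty$, then $r\to\infty$, and then $\varepsilon\to0$ proves (3.5).

Step 4. We conclude the proof.

Take $\kappa(a,b)=\phi(a)\overline{\phi(b)}$ in (3.5) and pass to the limit along $\mathcal U$. This gives $(\Phi_1-\Phi_0,\Phi_i)=0$ for $i=0,1$, so $\Phi_1=\Phi_0$. Thus $\Lambda_\kappa(1,y)=\Lambda_\kappa(0,y)$ for all $y\in X$ and all $\kappa$ in the family of Lemma 2.4(1). By density, this holds for every $\kappa\in\mathcal K$. □

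We now turn to (1.3), with any $p\in(1,\infty)$. The standing assumptions on the parameters are

$$\alpha_n,\beta_n,\gamma_n,s_n\in[0,1],\qquad\alpha_n+\beta_n+\gamma_n=1,\qquad d_n:=1-\gamma_n(1-s_n)>0.\tag{3.7}$$

By the contraction principle, (1.3) then determines $x_{n+1}\in C$ uniquely. Put

$$\rho_n=\gamma_n(1-\gamma_ns_n),\qquad e_n=\beta_n+\rho_n,\qquad\tau_n=\#\{k:0\le k\le n,\ \gamma_k>\tfrac12\}.$$

The number $\rho_n$ measures the averaging in step $n$, and $\tau_n$ counts the steps in which $T$ carries most of the weight.

**Theorem 3.1** *Assume* (3.7) *and the following conditions:*

**(C1)** $\sum_n\beta_n/d_n=\infty$;

**(C2)** *for every $\zeta\in\mathbb T\setminus\{1\}$,*

$$\lim_{m\to\infty}\ \sup\Bigl\{\Bigl|\sum_{k=m}^n\beta_k\zeta^{\tau_k}\Bigr|:n\ge m,\ \sum_{k=m}^ne_k\le1\Bigr\}=0.$$

*Let $C$ be a nonempty closed convex subset of $L^p(\Omega)$, $1<p<\infty$. Let $T:C\to C$ be a nonexpansive mapping that satisfies* (E) *and has a fixed point, and let $f:C\to C$ be a contraction. Then, for every $x_0\in C$, the sequence* (1.3) *converges strongly to the solution $x^*$ of* (1.1).

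*Proof* A Hilbert space embeds linearly and isometrically in an $L^3$ space, by sending an orthonormal basis to independent, suitably normalized Gaussian variables. This changes neither the iterates nor $Q$, so we may assume $p\ne2$. Since $e_n\le1$, taking $n=m$ in (C2) shows that $\beta_n\to0$. Put $\bar\beta_n=\beta_n/d_n$. As $d_n=\alpha_n+\beta_n+\gamma_ns_n$, we have $\bar\beta_n\in[0,1]$. There are five steps.

Step 1. We reduce to constant $f$, following an idea of Suzuki [19].

Let $u=f(x^*)$, so that $Qu=x^*$. Let $\{x_n'\}$ be generated by (1.3) from $x_0$ with $u$ in place of $f(x_n)$. Subtracting the two recursions gives

$$\|x_{n+1}-x'_{n+1}\|\le\bigl(1-(1-\theta)\bar\beta_n\bigr)\|x_n-x_n'\|+\theta\bar\beta_n\|x_n'-x^*\|.$$

If $x_n'\to x^*$, Lemma 2.3 applies to $\|x_n-x_n'\|-\varepsilon$ for each $\varepsilon>0$, and so $x_n\to x^*$.

We may thus assume that $f\equiv u$ and, after a translation, that $x^*=Qu=0$. Then

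$$\|x_{n+1}\|\le(1-\bar\beta_n)\|x_n\|+\bar\beta_n\|u\|.$$

Hence $u$ and all the iterates lie in the set $B$ with $R=\max\{1,\|x_0\|,\|u\|\}$. Put

$$D=2R,\quad z_n=s_nx_n+(1-s_n)x_{n+1},\quad r_n=\|x_{n+1}-Tx_{n+1}\|,\quad h_n=\langle u,Jx_{n+1}\rangle .$$

Step 2. We compare the iterates with orbits of $T$.

If $\gamma_n\le\frac12$, then $\|x_{n+1}-x_n\|\le(\beta_n+\gamma_n)D\le2De_n$. If $\gamma_n>\frac12$, then $\|x_{n+1}-Tx_n\|\le(1-\gamma_ns_n)D\le2De_n$. Therefore, for $n\ge m$,

$$\|x_{n+1}-T^{\tau_n-\tau_m}x_{m+1}\|\le2D\sum_{k=m+1}^ne_k,\qquad r_n\le r_m+4D\sum_{k=m+1}^ne_k.\tag{3.8}$$

Subtracting $Tx_{n+1}$ from both sides of (1.3) also gives

$$r_n\le(\alpha_n+\beta_n+\gamma_ns_n)D=Dd_n.\tag{3.9}$$

Step 3. We estimate the decrease of $\psi(x_n)$.

By convexity, $\psi(x_{n+1})\le\psi(\alpha_nx_n+\gamma_nTz_n)+\beta_nh_n$. Apply (2.1), the inequality $\psi(Tz_n)\le\psi(z_n)$ and Lemma 2.2. Collecting the terms in $\psi(x_{n+1})$ and dividing by $d_n\le1$, we obtain

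$$\psi(x_{n+1})\le(1-\bar\beta_n)\psi(x_n)+\bar\beta_nh_n-G_n,\tag{3.10}$$

where

$$G_n=\alpha_n\gamma_ng(\|x_n-Tz_n\|)+\gamma_ns_n(1-s_n)g(\|x_{n+1}-x_n\|)\ge0.$$

We claim that for each $\eta>0$ there is $c>0$ such that, for all large $n$,

$$r_n\ge\eta\quad\Longrightarrow\quad G_n\ge c(\rho_n-\beta_n).\tag{3.11}$$

Indeed, $\|x_{n+1}-x_n\|$ differs from $\gamma_n\|x_n-Tz_n\|$ by at most $D\beta_n$. Hence

$$r_n\le\|x_{n+1}-Tz_n\|+s_n\|x_{n+1}-x_n\|\le(\alpha_n+\gamma_ns_n)\|x_n-Tz_n\|+2D\beta_n .$$

Put $c_0=\eta/(4D)$. For large $n$ with $r_n\ge\eta$, it follows that $\|x_n-Tz_n\|\ge\eta/2$ and $\alpha_n+\gamma_ns_n\ge2c_0$.

If $\alpha_n\ge c_0$, then $G_n\ge c_0g(\eta/2)\gamma_n\ge c_0g(\eta/2)\rho_n$. Otherwise $\gamma_ns_n\ge c_0$, so $\|x_{n+1}-x_n\|\ge c_0\eta/4$ for large $n$, and

$$G_n\ge g(\eta/2)\,\gamma_n\alpha_n+c_0g(c_0\eta/4)\,\gamma_n(1-s_n).$$

Since $\rho_n-\beta_n\le\gamma_n\alpha_n+\gamma_n(1-s_n)$, this proves (3.11).

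Step 4. We bound weighted sums of $h_k$ over suitable intervals.

Fix $\varepsilon>0$. As in Shioji and Takahashi [9], we compare with the curve $w_t\to0$ of Lemma 2.1. Since $w_t-Tw_t=\frac t{1-t}(u-w_t)$, convexity and nonexpansiveness give

$$\frac t{1-t}\langle u-w_t,J(x-w_t)\rangle\le\psi(x-Tw_t)-\psi(x-w_t)\le\psi(x-Tw_t)-\psi(Tx-Tw_t).$$

Taking $t$ small, we find $A>0$ and $y\in C$ such that

$$\langle u,Jx\rangle\le\varepsilon+A\bigl(\psi(x-y)-\psi(Tx-y)\bigr),\quad\forall x\in B.\tag{3.12}$$

In particular, there is $\eta>0$ such that $r_n\le2\eta$ implies $h_n\le2\varepsilon$. Choose $\delta\in(0,1)$ so that $4D\delta\le\eta$, and so that $|\langle u,Jx-Jx'\rangle|\le\varepsilon$ whenever $x,x'\in B$ and $\|x-x'\|\le2D\delta$.

Call an integer interval $[m,n]$ *short* if $\sum_{k=m+1}^ne_k<\delta$. Single indices are short. We claim that, uniformly over short intervals,

$$\sum_{k=m}^n\beta_k(h_k-2\varepsilon)\le o(1)\qquad(m\to\infty).\tag{3.13}$$

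Suppose instead that these sums exceed a positive constant on short intervals $[m_i,n_i]$ with $m_i\to\infty$. Since $\beta_{m_i}\to0$ and $\{h_k\}$ is bounded, the numbers $b_i=\sum_{k=m_i+1}^{n_i}\beta_k\le1$ are eventually bounded away from zero. Define probability measures by

$$\mu_i(j)=\frac1{b_i}\sum_{\substack{m_i<k\le n_i\\ \tau_k-\tau_{m_i}=j}}\beta_k .$$

Because $\tau$ is nondecreasing, (C2) shows that they satisfy (3.3). Put $v_i=x_{m_i+1}$. By (3.8), the choice of $\delta$ and (3.12),

$$\sum_{k=m_i+1}^{n_i}\beta_k(h_k-2\varepsilon)\le Ab_i\sum_j\mu_i(j)\bigl(\psi(T^jv_i-y)-\psi(T^{j+1}v_i-y)\bigr).$$

The right-hand side tends to zero by Lemma 3.2 with $\kappa(a,b)=|a-b|^p$. This contradiction proves (3.13).

Step 5. We prove that $x_n\to0$.

Put $\xi_n=\psi(x_n)-3\varepsilon$ and $\sigma_n=\bar\beta_n(h_n-3\varepsilon)-G_n$. By (3.10),

$$\xi_{n+1}\le(1-\bar\beta_n)\xi_n+\sigma_n .$$

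If $r_n\le2\eta$, then $\sigma_n\le0$.

Suppose that $r_n>2\eta$ and $[m,n]$ is short. By (3.8) and (3.9), $r_k\ge\eta$ and $d_k\ge\eta/D$ for all $k\in[m,n]$. Thus

$$0\le\bar\beta_k-\beta_k=\frac{\beta_k\gamma_k(1-s_k)}{d_k}\le\frac D\eta\,\beta_ke_k .$$

Since $\sum_{k=m}^ne_k\le2$, we get $\sum_{k=m}^n(\bar\beta_k-\beta_k)=o(1)$ as $m\to\infty$. We may take $c\le\varepsilon/2$ in (3.11), and then $\varepsilon\beta_k+G_k\ge ce_k$ on $[m,n]$ for large $m$. Together with (3.13), this gives, uniformly over such intervals,

$$\sum_{k=m}^n\sigma_k\le o(1)-c\sum_{k=m}^ne_k .\tag{3.14}$$

Now take an arbitrary interval $[m,n]$ with $m$ large, and decompose it from the right. If the current right endpoint $j$ has $r_j\le2\eta$, remove $j$ alone. Otherwise remove the longest short interval $[i,j]\subset[m,j]$. In the latter case, if $i>m$, maximality gives $\sum_{k=i}^je_k\ge\delta$, so $\sum_{k=i}^j\sigma_k\le0$ by (3.14). Only the piece containing $m$ can have a positive sum, and that sum is at most $o(1)$.

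Lemma 2.3 and (C1) now give $\limsup\psi(x_n)\le3\varepsilon$. As $\varepsilon$ is arbitrary, $x_n\to0$. □

Both conditions are necessary, for each $p$ and already for linear isometries of the whole space.

**Theorem 3.2** *Assume* (3.7), *fix $p\in(1,\infty)$, and let $C=X=L^p(\mathbb R/\mathbb Z)$. Suppose that* (1.3) *converges strongly to the solution of* (1.1) *for every translation operator $Tx=x(\cdot+\vartheta)$, every contraction $f$ and every $x_0$. Then* (C1) *and* (C2) *hold.*

*Proof* Take $T=I$, $f(x)=x/2$ and $x_0\ne0$. Then $x^*=0$ and $x_{n+1}=(1-\beta_n/(2d_n))x_n$, which forces (C1).

Let $\zeta=e^{2\pi i\vartheta}\ne1$. Identify $z\in\mathbb C$ with the function $\omega\mapsto\operatorname{Re}(ze^{2\pi i\omega})$. On this plane, $T$ is multiplication by $\zeta$ and fixes only $0$. Take $x_0=0$, and let $f$ be constant with value $1\in\mathbb C$. The iterates remain in the plane, so $\varepsilon_m:=\sup_{k\ge m}|x_k|\to0$. For $k\ge m\ge1$, we have

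$$|x_{k+1}-\zeta^{\tau_k-\tau_{k-1}}x_k-\beta_k|\le4e_k\varepsilon_m .$$

Indeed, by (1.3) the left-hand side is at most $(\beta_k+2\gamma_k)\varepsilon_m$ if $\gamma_k\le\frac12$, and at most $2(1-\gamma_ks_k)\varepsilon_m$ otherwise. Multiplying the expression inside the modulus by $\zeta^{-\tau_k}$ and telescoping gives

$$\Bigl|\sum_{k=m}^n\beta_k\zeta^{-\tau_k}\Bigr|\le6\varepsilon_m\quad\text{whenever}\quad\sum_{k=m}^ne_k\le1 .$$

Taking complex conjugates gives (C2). □

For the rule (1.2), the criterion takes a simpler form.

**Theorem 3.3** *Fix $p\in(1,\infty)$, and let $\beta_n,s_n\in[0,1]$ with $\beta_n+s_n>0$. Consider all nonempty closed convex subsets $C$ of $L^p$ spaces, all nonexpansive $T:C\to C$ with* (E) *and $F(T)\ne\emptyset$, all contractions $f:C\to C$, and all $x_0\in C$. The rule* (1.2) *converges strongly to the solution of* (1.1) *for all these data if and only if*

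1. $\beta_n\to0$;
2. $\sum_n\beta_n/(\beta_n+s_n)=\infty$;
3. *for every $\zeta\in\mathbb T\setminus\{1\}$,*

$$\lim_{m\to\infty}\ \sup\Bigl\{\Bigl|\sum_{k=m}^n\beta_k\zeta^k\Bigr|:n\ge m,\ \sum_{k=m}^n(\beta_k+1-s_k)\le1\Bigr\}=0,$$

*where the supremum of the empty set is $0$.*

*Proof* Take $\alpha_n=0$ and $\gamma_n=1-\beta_n$. Then $\frac12(\beta_n+s_n)\le d_n\le\beta_n+s_n$, so (2) is equivalent to (C1). Condition (C2) implies (1).

Under (1), for large $k$ the difference $\tau_k-k$ is constant, and the weights $e_k$ and $\beta_k+1-s_k$ are within a factor $2$ of each other. An interval of total weight at most $2$ splits into at most two intervals of weight at most $1$ and at most one further index, whose contribution tends to zero by (1). Hence (3) and (C2) are equivalent under (1). Now apply Theorems 3.1 and 3.2. □

## 4 Application

In this section, $C$, $T$ and $f$ are as in Theorem 3.1. In particular, $1<p<\infty$, $F(T)\ne\emptyset$, and (E) holds.

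### 4.1 Explicit control conditions

Condition (C2) follows either from mild regularity of $\{\beta_n\}$ or from sufficient averaging.

**Theorem 4.1** *Assume* (3.7), (C1), *$\beta_n\to0$, and one of the following:*

1. *$\gamma_n>\frac12$ for large $n$, and $|\beta_{n+1}-\beta_n|\le\sigma_n+\varepsilon_ne_n$, where $\sigma_n,\varepsilon_n\ge0$, $\sum\sigma_n<\infty$ and $\varepsilon_n\to0$;*
2. *$\beta_n=o(\rho_n)$.*

*Then* (1.3) *converges strongly to the solution of* (1.1).

*Proof* Suppose that $\sum_{k=m}^ne_k\le1$. In case (1), $\tau_k-k$ is eventually constant, and summation by parts gives

$$|1-\zeta|\,\Bigl|\sum_{k=m}^n\beta_k\zeta^k\Bigr|\le2\sup_{k\ge m}\beta_k+\sum_{k\ge m}\sigma_k+\sup_{k\ge m}\varepsilon_k\to0 .$$

In case (2), $\sum_{k=m}^n\beta_k\to0$ uniformly as $m\to\infty$. Thus (C2) holds in both cases. □

Case (1) contains both main theorems of [4], with no monotonicity or lower bound for $\{s_n\}$ and no variation condition on $\{\alpha_n\}$. Moreover, $\sum\beta_n$ may be finite. For instance, (1.2) converges when $\beta_n=s_n=2^{-n-1}$.

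### 4.2 Sparse viscosity steps

A strictly increasing sequence $\{n_j\}_{j\ge1}$ of nonnegative integers is *Hartman uniformly distributed* if

$$\frac1N\sum_{j=1}^N\zeta^{n_j}\to0,\quad\forall\zeta\in\mathbb T\setminus\{1\}.$$

The sequence $\lfloor j^{3/2}\rfloor$ has this property (see [20]). The squares do not, as $\zeta=i$ shows.

**Theorem 4.2** *Let $\{n_j\}$ be strictly increasing, let $\beta_{n_j}=1/j$ and $\beta_n=0$ for all other $n$, and let $s_n\in(0,1]$. If $\{n_j\}$ is Hartman uniformly distributed, then* (1.2) *converges strongly to the solution of* (1.1) *for all the data of Theorem 3.3. If $\sum(1-s_n)<\infty$, the converse also holds.*

*Proof* Conditions (1) and (2) of Theorem 3.3 hold. Suppose first that $s_n\equiv1$. The planar sequence in the proof of Theorem 3.2 then satisfies

$$|x_n|=\Bigl|\frac1j\sum_{l=1}^j\zeta^{-n_l}\Bigr|\qquad(n_j<n\le n_{j+1}).$$

By that proof and Theorem 3.3, condition (3) is equivalent to Hartman uniform distribution.

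Decreasing $s_n$ only reduces the family of intervals in (3), which proves sufficiency in general. If $\sum(1-s_n)<\infty$, every sufficiently late interval with $\sum\beta_k\le1$ has $\sum(\beta_k+1-s_k)\le2$. Splitting it as in the proof of Theorem 3.3 shows that (3) for $\{s_n\}$ implies (3) for $s_n\equiv1$. □

### 4.3 Ergodic averages along subsequences

We need Bruck's nonlinear ergodic theorem. It holds in uniformly convex spaces with Fréchet differentiable norm, and hence in $X$.

**Lemma 4.1** [18] *For each $x\in C$ there is $\bar x\in F(T)$ such that $\frac1L\sum_{h=0}^{L-1}T^{k+h}x$ converges weakly to $\bar x$ as $L\to\infty$, uniformly in $k\ge0$.*

**Theorem 4.3** *Let $T:C\to C$ be nonexpansive with* (E) *and $F(T)\ne\emptyset$, and let $\{n_j\}$ be Hartman uniformly distributed. Then, for every $x\in C$, the averages $\frac1N\sum_{j=1}^NT^{n_j}x$ converge weakly to the fixed point $\bar x$ of Lemma 4.1.*

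*Proof* As before, we may assume $p\ne2$ and $0\in F(T)$. The uniform measures on $\{n_1,\dots,n_N\}$ satisfy (3.3), because

$$M_N(\zeta)\le\frac2N\max_{j\le N}\Bigl|\sum_{l=1}^j\zeta^{n_l}\Bigr|\to0 .$$

Put $A_N(h)=\frac1N\sum_{j=1}^NT^{n_j+h}x$. Apply Lemma 3.2 with $v_N=T^hx$ and $\kappa(a,b)=a\,Jb$. Since $J$ maps $L^p$ onto $L^q$, we get $A_N(h+1)-A_N(h)\rightharpoonup0$ for each $h\ge0$. Hence, for each $L$,

$$A_N(0)-\frac1L\sum_{h=0}^{L-1}A_N(h)\rightharpoonup0\qquad(N\to\infty).$$

By Lemma 4.1, the second term converges weakly to $\bar x$ as $L\to\infty$, uniformly in $N$. Therefore $A_N(0)\rightharpoonup\bar x$. □
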